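# Asymptotic equivalence for RWRE: one trajectory as a Gaussian inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest-neighbour random walk in an i.i.d. environment on $\mathbb Z$ is observed until it hits $n$. The density $f$ of the environment is $\beta$-Hölder and bounded below on a known interval $[a,b]$, with $0<a<1/2<b<1$, and vanishes elsewhere. We identify this statistical experiment in the sense of Le Cam. Suppose first that the walk is transient to the right, uniformly over the class. For $\beta>1/2$, on neighbourhoods that a pilot estimator can reach, the trajectory is asymptotically equivalent to a linear inverse problem in Gaussian white noise. The degree of ill-posedness is exactly the Kesten–Kozlov–Spitzer exponent $\kappa$. A two-stage version of the equivalence holds globally, and the local equivalence fails for $\beta\le1/2$. For every $\beta>0$, on non-degenerate classes with exponent at most $\kappa$, the trajectory can be converted into $m$ independent draws from $f$, with vanishing error, if and only if $m=o(n^{\beta/(\beta+\kappa)})$. In the recurrent case, the jumps made from the sites $0,\dots,n-1$ are asymptotically equivalent to $n$ independent draws from $f$.

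## 1. Introduction

Random walks in random environment (RWRE) describe transport in a disordered medium, and they enter statistics through applications such as DNA unzipping. Each site of $\mathbb Z$ carries a probability of jumping to the right, and these probabilities are drawn independently from an unknown density $f$. The statistician sees a single trajectory, stopped at the first visit to $n$. This paper determines how much that trajectory says about $f$, for all bounded loss functions at once.

Adelman and Enriquez [1] showed that one trajectory identifies the law of the environment. Parametric maximum likelihood was studied in [6, 7, 10]. Diel and Lerasle [9] estimated the distribution function, and Havet, Lerasle and Moulines [12] estimated the density. In the transient case, the bounds of [9, 12] involve the exponent $\kappa$ of Kesten, Kozlov and Spitzer [14]. For instance, [12] obtains the sup-norm rate $(\log n/n)^{\beta/(2\beta+4\kappa+4)}$ for $\beta$-Hölder densities on $[0,1]$, $\beta\le2$.

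These are upper bounds for particular estimators, and the two papers leave a structural question open. In [9] the model is proposed as an example of a non-linear inverse problem, and the correct dependence on $\kappa$ is not determined. In [12] it is noted that a trajectory is in general less informative than a direct sample of the environment, but the loss is not quantified.

Le Cam's theory [15] is the natural language for this question. Regression [4] and density estimation [3, 19] are asymptotically equivalent to Gaussian white noise above smoothness $1/2$, and not at or below it [5]. Related results hold for autoregression [11], ergodic diffusions [8] and functional linear regression [18]; in the last case the limit is an inverse problem. The closest work on mixtures is that of Lee and Kennedy [16], who find pointwise minimax rates for binomial mixtures with prescribed, unequal numbers of trials. For a RWRE the numbers of trials are heavy-tailed and dependent, and their law depends on $f$.

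We work with Hölder densities that are bounded below on a known interval $[a,b]\subset(0,1)$, with $a<1/2<b$, and vanish outside it. There are three contributions.

First, we identify the transient experiment. For $\beta>1/2$, it is locally equivalent to observing the beta-moments of $f$ in independent Gaussian noise (Theorem 2). This is a linear inverse problem whose information norm is equivalent to the Sobolev norm of order $-\kappa$ (Theorem 1). The threshold $1/2$ is sharp. A two-stage version of the equivalence holds on the whole transient class (Theorem 5).

Second, we compare a transient trajectory with a direct sample. On non-degenerate classes with exponent at most $\kappa$, it can replace $m$ direct observations exactly when $m=o(n^{\beta/(\beta+\kappa)})$ (Theorem 6).

Third, we show that nothing is lost in the recurrent regime (Theorem 7).

Two arguments give the sharp threshold. An online matching of sites to a fixed design removes the dependence, at a cost governed by the counting statistics $N_n^M$ of [9, 12]. The resulting two-dimensional observations are then ordered along a space-filling curve. In this order the likelihood ratios have small quadratic variation, and the quantile coupling of [3] applies.

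Section 2 describes the model. Section 3 constructs the Gaussian experiment and a pilot estimator. Section 4 states the results, and Section 5 contains the proofs.

## 2. Random walks in random environment (RWRE)

Let $(\omega_x)_{x\in\mathbb Z}$ be i.i.d. with density $f$. Given $\omega$, the walk starts at $0$ and jumps from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. Write $\mathbf P_f$ for the annealed law and $T_n$ for the hitting time of $n$. Put $\rho(u)=(1-u)/u$ and $\rho_x=\rho(\omega_x)$.

Fix $I=[a,b]$ with $0<a<1/2<b<1$, and fix $\beta,L,\eta>0$. Let $[g]_t$ be the $t$-Hölder seminorm on $I$. With $i$ the largest integer smaller than $\beta$, set
$$\|g\|_{C^\beta}=\max\big(\|g\|_\infty,\dots,\|g^{(i)}\|_\infty,[g^{(i)}]_{\beta-i}\big).$$
Let $\Sigma(\beta,L)$ be the set of densities that vanish off $I$ and satisfy $f\ge1/L$ on $I$ and $\|f\|_{C^\beta}\le L$. We consider
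$$\Sigma_{\rm tr}=\Big\{f\in\Sigma(\beta,L):\int f\log\rho\le-\eta\Big\},\qquad \Sigma_{\rm rec}=\Big\{f\in\Sigma(\beta,L):\int f\log\rho=0\Big\}.$$
By Solomon's criterion [21], the walk is transient to the right on $\Sigma_{\rm tr}$ and recurrent on $\Sigma_{\rm rec}$. For $f\in\Sigma_{\rm tr}$, the exponent $\kappa(f)$ is the positive solution of $\int\rho^\kappa f=1$. We call $f\in\Sigma_{\rm tr}$ *interior* if $\inf_If>1/L$, $\|f\|_{C^\beta}<L$ and $\int f\log\rho<-\eta$.

**Records.** For $k\ge1$, let $\xi_{k,l}$ be the number of left jumps from site $n-k$ between its $(l-1)$-th and $l$-th right jumps. Given $\omega_{n-k}=u$, these variables are i.i.d. with law $u(1-u)^j$, $j\ge0$. The sequences $(\xi_{k,l})_{l\ge1}$ are i.i.d. in $k$.

The first $r$ terms of such a sequence form a *record of depth $r$*, with annealed law $P_f^r$. The sum of the record is sufficient and has law
$$K_f(r,j)=\binom{r+j-1}{j}\int u^r(1-u)^jf(u)\,du .$$
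We extend $K_f$ linearly to signed $f$.

Observing the walk until $T_n$ is the same as observing, for each $k$, the $k$-th record to depth $R_k$, where
$$R_1=1,\qquad R_{k+1}=\mathbb 1_{\{k<n\}}+\sum_{l\le R_k}\xi_{k,l}.$$
This is the branching process with immigration of [14]. For $k\le n$, $R_k-1$ is the variable $Z^n_{k-1}$ of [12].

Put $W_i=1+\rho_1+\dots+\rho_1\cdots\rho_i$. Given $\omega$, each right jump from $x$ is the last one before $T_n$ with probability $(1+\rho_{x+1}+\dots+\rho_{x+1}\cdots\rho_{n-1})^{-1}$. Hence, given $\omega$ and $R_k\ge1$, the depth $R_k$ is geometric, with a mean distributed as $W_{k-1}$. In the transient case, the stationary law $\pi_f$ of the depth therefore satisfies
$$\bar\pi_f(s):=\pi_f([s,\infty))=\mathbb E_f\,\phi_s(W_\infty),\qquad \phi_s(w)=(1-1/w)^{s-1}. \tag{1}$$

**Experiments.** Let $\mathcal E=(P_f)$ and $\mathcal E'=(Q_f)$ be experiments indexed by a set $\mathcal F$. The deficiency is
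$$\delta(\mathcal E,\mathcal E';\mathcal F)=\inf_{\mathsf K}\sup_{f\in\mathcal F}\|\mathsf KP_f-Q_f\|_{\rm TV},$$
where $\mathsf K$ ranges over Markov kernels. Le Cam's distance $\Delta$ is the larger of the two deficiencies. For any loss with values in $[0,1]$, a risk function available in $\mathcal E'$ can be matched in $\mathcal E$ up to $\delta(\mathcal E,\mathcal E')$.

We write $\mathcal W_n$ for the observation of the walk until $T_n$, and $\mathcal D_m$ for $m$ independent draws from $f$.

## 3. Construction of the Gaussian experiment

Functions on $I$ are extended by zero to the circle $\mathbb R/\mathbb Z$. With $g_z$ the Fourier coefficients of $g$ and $\langle z\rangle=1+|z|$, set
$$\|g\|_{H^t}^2=\sum_{z\in\mathbb Z}\langle z\rangle^{2t}|g_z|^2 .$$

### 3.1. The linear inverse problem

For $f_0\in\Sigma_{\rm tr}$, define a linear operator $\mathsf A_{f_0}:L^2(I)\to\ell^2$ by
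$$(\mathsf A_{f_0}g)(r,j)=\sqrt{\frac{\pi_{f_0}(r)}{K_{f_0}(r,j)}}\;K_g(r,j),\qquad r\ge1,\ j\ge0 .$$
The experiment $\mathcal G_n(f_0)$ consists in observing
$$Y=\mathsf A_{f_0}f+n^{-1/2}\zeta, \tag{2}$$
where $\zeta$ is standard Gaussian white noise. Each coordinate of $Y$ is a known multiple of one beta-moment of $f$, plus independent noise.

For $\beta\le1$, put $\kappa=\kappa(f_0)$, $d=d_n(f_0)=n^{1/(2\beta+2\kappa+1)}$ and $\Lambda=\exp\sqrt{\log n}$. We use the neighbourhood
$$U_n(f_0)=\big\{f\in\Sigma_{\rm tr}:\ \|f-f_0\|_\infty\le\Lambda d^{-\beta},\ \ \|f-f_0\|_{H^{-\kappa-1/2}}\le\Lambda n^{-1/2}\big\}.$$

### 3.2. A pilot estimator

We use Poissonization, in the spirit of the Fourier estimators for discrete mixtures of [22]. Let $G$ be a real trigonometric polynomial of degree at most $\lambda$, and let $M$ be an independent Poisson variable with mean $\lambda^2$. Let $M^+$ count the right jumps among the first $M$ jumps from a site. It can be read from a record of depth $M$. Define
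$$F_G=\sum_{|z|\le\lambda}G_z\,(1+2\pi\mathrm iz/\lambda^2)^{M^+}.$$
When the environment of the site is $u$, the variable $M^+$ is Poisson with mean $\lambda^2u$. Its generating function gives
$$\mathbb E_uF_G=G(u),\qquad \mathbb E_uF_G^2=\sum_{i\ge0}\frac{u^i\,G^{(i)}(u)^2}{i!\,\lambda^{2i}},\qquad\text{hence}\qquad \mathbb E_fF_G^2\le Le^{4\pi^2}\|G\|_2^2 . \tag{3}$$

For a power of two $\lambda\in[\log n,n]$, let $J_\lambda(u)\propto(\sin(\pi\lambda u/2)/\sin\pi u)^4$ be the Jackson kernel, normalized to have integral one. It has degree at most $\lambda$, $\|J_\lambda\|_2^2=O(\lambda)$, and first absolute moment $O(1/\lambda)$. Let $\mathcal T_\lambda$ consist of the functions $\cos2\pi zu$ and $\sin2\pi zu$ for $0\le z\le\lambda$, together with $J_\lambda(\cdot-y)/\|J_\lambda\|_2$ for $y\in I\cap n^{-1}\mathbb Z$.

Put $n_0=\lfloor n/\log n\rfloor$, and let $N_\lambda$ be the number of $k\le n_0$ with $R_k\ge2\lambda^2$. Let $\bar F_{\lambda,G}$ be the average of $F_G\mathbb 1_{\{M\le2\lambda^2\}}$ over these records, with independent copies of $M$. Given a parameter set $\mathcal F$, the pilot $\hat f$ is any element of $\mathcal F$ such that
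$$\Big|\bar F_{\lambda,G}-\int G\hat f\Big|\le\frac{\log^2n}{\sqrt{N_\lambda}}\qquad\text{for all }\lambda\text{ with }N_\lambda\ge\lambda\text{ and all }G\in\mathcal T_\lambda . \tag{4}$$
If there is no such element, $\hat f$ is chosen arbitrarily in $\mathcal F$.

The two-stage experiment $\mathcal G_n^*$ consists in observing the first $n_0$ records and the auxiliary Poisson variables, and then $\mathsf A_{\hat f}f+(n-n_0)^{-1/2}\zeta$.

## 4. Main results

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $a,b,\beta,L,\eta$, and $n$ is large. For $\beta>1$ we have $\Sigma(\beta,L)\subset\Sigma(1,L)$, so the equivalences stated for $\beta=1$ also apply to smoother classes.

**Theorem 1.** *For all $f_0\in\Sigma_{\rm tr}$ and $g\in L^2(I)$, with $\kappa=\kappa(f_0)$,*
$$c\,\|g\|_{H^{-\kappa}}\le\|\mathsf A_{f_0}g\|\le C\,\|g\|_{H^{-\kappa}} .$$

Thus the exponent that governs the slowdown of the walk is also the degree of ill-posedness of (2).

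**Theorem 2.**

*(i) Let $1/2<\beta\le1$. For every $f_0\in\Sigma_{\rm tr}$,*
$$\Delta\big(\mathcal W_n,\mathcal G_n(f_0);U_n(f_0)\big)\le C\Lambda^2\,d_n(f_0)^{-(2\beta-1)/4},$$
*and this bound tends to zero uniformly in $f_0$.*

*(ii) Let $0<\beta\le1/2$. For every interior $f_0\in\Sigma_{\rm tr}$,*
$$\liminf_n\ \delta\big(\mathcal W_n,\mathcal G_n(f_0);U_n(f_0)\big)>0 .$$

Let $\mathcal S_n^\kappa$ be the standard model of $\kappa$-fold integration, in which $\sum_z\langle z\rangle^{-\kappa}f_ze^{2\pi\mathrm izu}$ is observed in white noise of level $n^{-1/2}$.

**Corollary 3.** *Let $1/2<\beta\le1$, $f_0\in\Sigma_{\rm tr}$ and $\kappa=\kappa(f_0)$. On $U_n(f_0)$, both $\delta(\mathcal W_n,\mathcal S^\kappa_{cn})$ and $\delta(\mathcal S^\kappa_{Cn},\mathcal W_n)$ tend to zero, uniformly in $f_0$.*

*Proof.* If two linear operators satisfy $\|\mathsf Tg\|\le\|\mathsf T'g\|$ for all $g$, then $\mathsf T=\mathsf B\mathsf T'$ with $\|\mathsf B\|\le1$. Applying $\mathsf B$ and adding independent noise turns $\mathsf T'f+\zeta$ into $\mathsf Tf+\zeta$. Now use Theorems 1 and 2(i). ∎

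Upper and lower bounds for estimation, testing and confidence sets on $U_n(f_0)$ can therefore be transferred from this classical model. The next two results show that the neighbourhoods are large enough to be located from the data.

**Proposition 4.** *Let $0<\beta\le1$ and $f\in\mathcal F\subset\Sigma_{\rm tr}$. With probability at least $1-C/n$,*
$$\|\hat f-f\|_\infty\le(\log n)^C\,n^{-\beta/(2\beta+2\kappa(f)+1)}\qquad\text{and}\qquad f\in U_n(\hat f).$$

**Theorem 5.** *Let $\beta>1/2$ and $\mathcal F\subset\Sigma_{\rm tr}$. Then $\Delta(\mathcal W_n,\mathcal G_n^*;\mathcal F)\le Cn^{-c}$.*

We now compare the trajectory with a direct sample of the environment.

**Theorem 6.** *Let $\beta,\kappa>0$ and $\mathcal F_\kappa=\{f\in\Sigma_{\rm tr}:\kappa(f)\le\kappa\}$. Assume that some interior $f_0$ has $\kappa(f_0)=\kappa$. Then*
$$\delta(\mathcal W_n,\mathcal D_{m_n};\mathcal F_\kappa)\to0\quad\Longleftrightarrow\quad m_n=o\big(n^{\beta/(\beta+\kappa)}\big).$$

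Below this sample size, any procedure designed for i.i.d. data can be run on a synthetic sample produced from the walk, with asymptotically the same distribution.

For the recurrent case, let $\mathcal W_n^+$ be the observation of the records of the sites $0,\dots,n-1$. Let $\mathcal W_n^{\rm env}$ be the observation of the whole trajectory together with $\omega_x$ at every visited site $x<n$.

**Theorem 7.**

*(i) For every $\beta>0$, $\Delta(\mathcal W_n^+,\mathcal D_n;\Sigma_{\rm rec})\to0$.*

*(ii) For $\beta>1/2$, $\Delta(\mathcal W_n,\mathcal W_n^{\rm env};\Sigma_{\rm rec})\to0$.*

A lower bound on $f$ is the usual hypothesis for equivalence in density estimation [19]. Combined with ellipticity, it makes our classes different from those of [12]; in particular, Beta environments are not covered. We do not claim that the rate in Theorem 2(i) is optimal.

## 5. Proofs

Since $\log\rho$ is bounded on $I$, there are $\alpha\in(0,1]$ and $q<1$ such that $\int\rho^\alpha f\le q$ on $\Sigma_{\rm tr}$. Since $f\ge1/L$ near $a<1/2$, we also have $c\le\kappa(f)\le C$. Fix an integer $p>1+\sup\kappa(f)$. By convexity, $t\mapsto\int\rho^tf$ has slope at least $c$ on $[\kappa(f),\infty)$. Therefore
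$$|\kappa(f)-\kappa(f_0)|\le C\|f-f_0\|_\infty . \tag{5}$$
A subscript $0$ refers to $f_0$, and $\mathsf A=\mathsf A_{f_0}$.

### 5.1. The depths in the transient case

An immigrant has descendants $i$ generations later with probability at most $\mathbb E\min(1,\rho_1\cdots\rho_i)\le q^i$. Choose $\ell=\lceil C\log n\rceil$ so that $\sum_{i>\ell}q^i\le n^{-3}$. Comparison with the process that has received immigrants since time $-\infty$ gives
$$0\le\bar\pi_f(s)-\mathbb E_f\phi_s(W_\ell)\le n^{-3}. \tag{6}$$

The next lemma is a uniform form of Kesten's tail estimate [13].

**Lemma 8.** *For $f\in\Sigma_{\rm tr}$ and $s\ge1$, $cs^{-\kappa(f)}\le\bar\pi_f(s)\le Cs^{-\kappa(f)}$.*

*Proof.* Let $S_k=\sum_{i=1}^k\log\rho_i$. The martingale $e^{\kappa S_k}$ tends to zero, and $S$ has bounded steps. Optional stopping gives
$$ce^{-\kappa x}\le\mathbb P(\max_kS_k\ge x)\le e^{-\kappa x},\qquad x\ge0 .$$
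Hence $\mathbb P(W_\infty\ge t)\ge ct^{-\kappa}$ for $t\ge1$.

Let $O_i$ be the number of visits of $S$ to $[i,i+1)$. The strong Markov property and the bound $\mathbb P(S_k\ge-1)\le e^\alpha q^k$ give $\mathbb P(O_i>t)\le Ce^{-\kappa i}q^t$ for all $i\in\mathbb Z$. Let $x$ be a positive integer. If $\max S<x$ and $O_i\le e^{(x-i)/2}$ for all $i<x$, then $W_\infty\le Ce^x$. A union bound yields $\mathbb P(W_\infty>Ce^x)\le Ce^{-\kappa x}$.

Finally, by (1),
$$\tfrac12\mathbb P(W_\infty\ge2s)\le\bar\pi_f(s)\le\mathbb Ee^{-(s-1)/W_\infty},$$
and the two tail bounds give the result. ∎

**Lemma 9.** *Let $f\in\Sigma_{\rm tr}$. Let $\mathcal K$ be an interval of positive integers, $n'=|\mathcal K\cap[1,n]|$ and $N(s)=\#\{k\in\mathcal K:R_k\ge s\}$. With probability at least $1-C/n$,*
$$\sup_{s\ge1}\Big|\sqrt{N(s)}-\sqrt{n'\bar\pi_f(s)}\Big|\le C\log n .$$

*Proof.* With probability at least $1-n^{-2}$, no immigrant has descendants more than $\ell$ generations later. On this event, $R_k=0$ for $k>n+\ell$. For $\ell<k\le n$, $R_k$ equals the number $R'_k$ of members of generation $k$ in the families of the last $\ell+1$ immigrants.

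Within each residue class modulo $\ell+1$, the $R_k'$ are i.i.d., and $\mathbb P(R_k'\ge s)=\mathbb E\phi_s(W_\ell)$. Apply Bernstein's inequality in each class, sum over the classes, and use (6). This gives
$$|N(s)-n'\bar\pi_f(s)|\le C\big(\sqrt{n'\bar\pi_f(s)}\,\log n+\log^2n\big)$$
simultaneously for all $s$ up to a fixed power of $n$. For $x,y\ge0$,
$$|x-y|\le A\sqrt y+B\quad\Longrightarrow\quad|\sqrt x-\sqrt y|\le A+\sqrt B. \tag{7}$$
This proves the claim for these $s$. Choose the power of $n$ so that $n\bar\pi_f(s)\le1$ at the last one, which is possible by Lemma 8. Larger $s$ then follow by monotonicity. ∎

The law of the depths is a very smooth functional of $f$.

**Lemma 10.** *Let $0<\beta\le1$ and $f\in U_n(f_0)$. Then*
$$\sup_s\sqrt n\,\Big|\sqrt{\bar\pi_f(s)}-\sqrt{\bar\pi_0(s)}\Big|\le C\Lambda\log n .$$

*Proof.* Put $g=f-f_0$. Replacing $f_0$ by $f$ one coordinate at a time gives
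$$\mathbb E_f\phi_s(W_\ell)-\mathbb E_0\phi_s(W_\ell)=\sum_{i=1}^\ell\int g(u)H_i(u)\,du .$$
Here $H_i(u)$ is the expectation of $\phi_s(W_\ell)$ when $\omega_i=u$, the earlier coordinates have density $f$, and the later ones have density $f_0$. This hybrid law has density at most $(1+L\|g\|_\infty)^\ell\le2$ with respect to the law in which all other coordinates have density $f_0$.

For $w\ge1+\rho(b)$ and $j\le p$,
$$|w^j\phi_s^{(j)}(w)|\le C\Big(1+\frac{s-1}w\Big)^j\phi_s(w)\le C\phi_s(w)^{1/2}.$$
Moreover, $W_\ell$ is affine in $\rho_i$, with slope at most $CW_\ell$. By the chain rule and the Cauchy–Schwarz inequality,
$$|H_i^{(j)}(u)|^2\le C\,\mathbb E_0[\phi_s(W_\ell)\mid\omega_i=u].$$
Since $f_0\ge1/L$, this gives $\|H_i\|_{H^p(I)}^2\le C\bar\pi_0(s)$. Extend $H_i$ to an $H^p$ function on the circle and use duality and (6):
$$|\bar\pi_f(s)-\bar\pi_0(s)|\le C\ell\,\|g\|_{H^{-p}}\sqrt{\bar\pi_0(s)}+2n^{-3}.$$
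As $\|g\|_{H^{-p}}\le\Lambda n^{-1/2}$, the result follows from (7). ∎

### 5.2. Proof of Theorem 1

Define
$$\chi_r^2(g)=\sum_j\frac{K_g(r,j)^2}{K_0(r,j)}=\sup\Big\{\Big(\int g(u)\,\mathbb E_uF\,du\Big)^2:\ \mathbb E_0F^2\le1\Big\},$$
where $F$ ranges over finitely supported functions of a record of depth $r$. This quantity is non-decreasing in $r$, and $\|\mathsf Ag\|^2=\sum_r\pi_0(r)\chi_r^2(g)$.

*Upper bound.* Let $P_u$ be the probability mass function of a record of depth $r$ in environment $u$. Then
$$\mathbb E_u\Big[\frac{P_vP_{v'}}{P_u^2}\Big]=\left(\frac{vv'(1-u)}{u\,[1-u-(1-v)(1-v')]}\right)^r .$$
The fraction is analytic near $(u,u)$ and equals one if $v=u$ or $v'=u$. It is therefore $1+O(|v-u||v'-u|)$, uniformly in $u\in I$. Cauchy's estimates on circles of radius $cr^{-1/2}$ give $\mathbb E_u(\partial_u^iP_u/P_u)^2\le Cr^i$ for $i\le p$.

Consequently $G(u)=\mathbb E_uF$ satisfies $|G^{(i)}(u)|^2\le Cr^i\,\mathbb E_uF^2$. If $\mathbb E_0F^2\le1$, integration over $I$ gives
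$$\|G\|_{L^2(I)}^2+r^{-p}\|G\|_{H^p(I)}^2\le C.$$
Extend $G$ to the circle by an operator that is bounded on both $L^2$ and $H^p$. The Cauchy–Schwarz inequality for Fourier coefficients yields
$$\chi_r^2(g)\le C\sum_z\min\big(1,r/\langle z\rangle^2\big)^p\,|g_z|^2 . \tag{8}$$
Since $p>\kappa+1$, Lemma 8 gives $\sum_r\pi_0(r)\min(1,r/\langle z\rangle^2)^p\le C\langle z\rangle^{-2\kappa}$. This proves the upper bound.

*Lower bound.* Let $M_\lambda$ be Poisson with mean $\lambda^2$, and take $G=\sum_{|z|\le\lambda}g_ze^{2\pi\mathrm izu}$ in (3). The Cauchy–Schwarz inequality gives
$$\|G\|_2^4=\Big(\int g(u)\,\mathbb E_uF_G\,du\Big)^2\le\mathbb E\chi^2_{M_\lambda\vee1}(g)\cdot C\|G\|_2^2 .$$
Multiply the resulting bound on $\|G\|_2^2$ by $\lambda^{-2\kappa}$ and sum over $\lambda=1,2,4,\dots$. Writing $\chi_r^2(g)=\sum_{s\le r}e_s$ with $e_s\ge0$, we obtain
$$\|g\|_{H^{-\kappa}}^2\le C\sum_se_s\sum_\lambda\lambda^{-2\kappa}\,\mathbb P(M_\lambda\vee1\ge s).$$
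Markov's inequality bounds the probability by $C\min(1,\lambda^2/s)^p$. The inner sum is thus at most $Cs^{-\kappa}\le C\bar\pi_0(s)$. Finally, $\sum_se_s\bar\pi_0(s)=\|\mathsf Ag\|^2$. ∎

### 5.3. Removing the dependence

A *sequential design* reveals a sequence of i.i.d. infinite records to depths $R_1,R_2,\dots$, of which finitely many are non-zero. Each depth is a function of the earlier observations and of auxiliary randomness, by a rule that does not involve $f$. Put $N(s)=\#\{k:R_k\ge s\}$. The walk is a sequential design.

For a non-increasing sequence $w$ of non-negative integers, let $\mathcal B(w)$ be the experiment with independent records of fixed depths, exactly $w(s)$ of which have depth at least $s$. Infinite depths are allowed. We call these records *slots*.

Let $\mathrm{KL}_r=\mathrm{KL}(P_f^r,P_0^r)$, with $\mathrm{KL}_0=0$. This sequence is non-decreasing, and $\mathrm{KL}_r\le\chi_r^2(f-f_0)\le L\|f-f_0\|_2^2$.

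**Lemma 11.** *Let $\mathcal E$ be a sequential design. There are kernels, not depending on $f$, with the following total variation errors at each $f$.*

*(a) From $\mathcal B(w)$ to $\mathcal E$, the error is at most $\mathbf P_f(\exists s:N(s)>w(s))$.*

*(b) From $\mathcal E$ to $\mathcal B(w)$, if $w$ is eventually zero, the error is at most $\mathbf P_f(\exists s:N(s)<w(s))$.*

*(c) From $\mathcal B(w^-)$ to $\mathcal B(w^+)$, if $w^-\le w^+$, the squared error is at most $\frac12\sum_s(w^+(s)-w^-(s))(\mathrm{KL}_s-\mathrm{KL}_{s-1})$.*

*Proof.* (a) Serve each request of depth $R_k\ge1$ with the shallowest unused slot of depth at least $R_k$, truncated to depth $R_k$. For the analysis, let a request that cannot be served receive a fresh independent record. Each record is selected before it is inspected, so this ideal output has exactly the law of $\mathcal E$.

Consider the first request that fails. Let $s-1$ be the largest depth of an unused slot at that time, with $s=1$ if no slot is left. The failed request has depth at least $s$, and all $w(s)$ slots of depth at least $s$ are taken. They were taken by requests of depth at least $s$, because a smaller request would have preferred the unused slot of depth $s-1$. Hence $N(s)>w(s)$.

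(b) Put the $k$-th record, truncated, into the deepest empty slot of depth at most $R_k$, if there is one. For the analysis, fill the remaining slots with fresh records at the end. Each slot is chosen before its record is inspected, so the filled slots have the product law of $\mathcal B(w)$.

If a slot of depth $s$ remains empty, then every record of depth at least $s$ was put into another slot of depth at least $s$. Hence $N(s)<w(s)$.

(c) Sort both lists of depths in decreasing order, padding the shorter list with zeros. Extend the $i$-th record from depth $r_i^-$ to depth $r_i^+$, using its conditional law under $f_0$. By the chain rule, this costs $\mathrm{KL}_{r_i^+}-\mathrm{KL}_{r_i^-}$ in Kullback–Leibler divergence. Sum over $i$ and apply Pinsker's inequality. ∎

Now let $0<\beta\le1$, $f\in U_n(f_0)$, $g=f-f_0$ and $\gamma=\Lambda d^{-\beta}$. Splitting the frequencies at $d$ and using Theorem 1 gives
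$$n\|\mathsf Ag\|^2\le Cn\big(d\,\|g\|^2_{H^{-\kappa-1/2}}+d^{-2\kappa}\gamma^2\big)\le C\Lambda^2d . \tag{9}$$
Put $B=\Lambda\log^2n$ and
$$w^+(s)=\Big\lceil\big(\sqrt{n\bar\pi_0(s)}+B\big)^2\Big\rceil,\qquad w^-(s)=\Big\lfloor\big(\sqrt{n\bar\pi_0(s)}-B\big)_+^2\Big\rfloor .$$
By Lemmas 9 and 10, the counts of the walk satisfy $w^-\le N\le w^+$ with probability at least $1-C/n$. By Bernstein's inequality, the same holds for the design $\mathcal R_n$ made of $n$ records whose depths are i.i.d. with law $\pi_0$.

We have $w^+-w^-\le4B\sqrt{n\bar\pi_0}+CB^2$. We also have
$$\sum_s\bar\pi_0(s)(\mathrm{KL}_s-\mathrm{KL}_{s-1})=\sum_r\pi_0(r)\mathrm{KL}_r\le\|\mathsf Ag\|^2 .$$
By the Cauchy–Schwarz inequality and (9), the sum in Lemma 11(c) is at most
$$CB\gamma\sqrt n\,\|\mathsf Ag\|+CB^2\gamma^2\le C\Lambda^4d^{1/2-\beta}.$$
We can pass from either of $\mathcal W_n$ and $\mathcal R_n$ to $\mathcal B(w^-)$, then to $\mathcal B(w^+)$, and then to the other one. For $1/2<\beta\le1$ this proves
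$$\Delta\big(\mathcal W_n,\mathcal R_n;U_n(f_0)\big)\le C\Lambda^2d^{-(2\beta-1)/4}. \tag{10}$$

### 5.4. Gaussian approximation and proof of Theorem 2(i)

We first study the posterior law of the environment at one site. For real $M\ge1$ and $y\in[0,1]$, let
$$\Pi_{M,y}(du)\propto u^{My}(1-u)^{M(1-y)}f_0(u)\,du .$$
The posterior given a record of depth $r$ and sum $j$ corresponds to $M=r+j$ and $y=r/M$. Let $y^*$ be the point of $I$ closest to $y$.

**Lemma 12.** *Let $c\le f_0\le C$ on $I$. For every function $\theta$ on $I$ and $0<t\le1$,*
$$\Pi_{M,y}\big[(\theta-\theta(y^*))^2\big]\le C[\theta]_t^2M^{-t}. \tag{11}$$
*Moreover,*
$$|\partial_y\Pi_{M,y}(\theta)|\le C[\theta]_{1/2}M^{1/4},\qquad |M\partial_M\Pi_{M,y}(\theta)|\le C[\theta]_{1/2}M^{-1/4}. \tag{12}$$

*Proof.* Write $\Pi_{M,y}\propto e^{-\Psi}f_0$, with $\Psi(y^*)=0$. The function $\Psi$ is minimal on $I$ at $y^*$, and $\Psi''\ge M$. Hence $\Psi(u)\ge M(u-y^*)^2/2$.

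By convexity, the subset $\{\Psi\le x\}$ of $I$ is at most $x$ times as long as $\{\Psi\le1\}$ when $x\ge1$. It follows that $\Pi_{M,y}(\Psi^2)\le C$, and so $\Pi_{M,y}[(u-y^*)^2]\le C/M$. Jensen's inequality gives (11).

The two derivatives in (12) equal $-M\operatorname{Cov}(\theta,\log\rho)$ and $-\operatorname{Cov}(\theta,\Psi)$. Since $\log\rho$ is Lipschitz on $I$, the Cauchy–Schwarz inequality and (11) give (12). ∎

We use the following consequence of [3, Theorem 5], displayed there as (3.7). Let $U$ be uniform on $[-\frac12,\frac12)$, and let $\mathsf F_m$ be the distribution function of the independent sum $\mathrm{Bin}(m,\frac12)+U$. Let $\Phi$ be the standard normal distribution function. If $X\sim\mathrm{Bin}(m,(1+x)/2)$ is independent of $U$, then for all $m\ge0$ and $\mu\in\mathbb R$ the Hellinger distance satisfies
$$H^2\big(\Phi^{-1}(\mathsf F_m(X+U)),\,N(\mu,1)\big)\le C\big(x^2+mx^4+(\sqrt m\,x-\mu)^2\big). \tag{13}$$
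The next lemma adapts the dyadic construction of [3] to discontinuous densities.

**Lemma 13.** *Let $l_n=\lceil\log_2n\rceil$. Let $\mathcal H$ be a set of functions $h$ on $[0,1)$ with $\int h=0$ and $|h|\le1/2$. Assume that every $h\in\mathcal H$ satisfies*
$$n\|h\|_\infty^2\|h\|_2^2\le V^2,\qquad\sum_{|Q|=2^{-l}}\operatorname{osc}_Q(h)^2\le V^2\quad(0\le l\le l_n),$$
*where $Q$ ranges over dyadic intervals. Then a sample of size $n$ from $1+h$ and the observation $h+n^{-1/2}\zeta$ are within Le Cam distance $CV\log n$ on $\mathcal H$.*

*Proof.* Replacing $h$ by its averages at level $l_n$ changes it by at most $Vn^{-1/2}$ in $L^2$. This changes both experiments by at most $CV$ in total variation. After the replacement, the dyadic counts are sufficient in the first experiment, and the Haar coefficients of levels below $l_n$ are sufficient in the second.

For a dyadic interval $Q$, let $m_Q$ be its count and $h_Q$ the average of $h$ on $Q$. Let $e_Q$ be half the difference between the averages on its left and right halves. Given the counts at the level of $Q$, the counts of the left halves are independent, with laws $\mathrm{Bin}(m_Q,(1+x_Q)/2)$, where $x_Q=e_Q/(1+h_Q)$. The normalized Haar coefficients in the Gaussian experiment are independent, with laws $N(\sqrt{n|Q|}\,e_Q,1)$.

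Apply the transformation in (13) to every binomial split. The counts can be recovered recursively from the transformed variables. It therefore suffices to bound the total variation between the transformed vector and the Gaussian vector.

We have $\mathbb Em_Q=n|Q|(1+h_Q)$ and $\mathbb E(\sqrt{m_Q}-\sqrt{\mathbb Em_Q})^2\le1$. By (13), the expected conditional squared Hellinger distance at $Q$ is at most
$$C\big(e_Q^2+n|Q|\,e_Q^2\,\|h\|_\infty^2\big).$$
By the hypotheses and Bessel's inequality, the sum of these terms over one level is at most $CV^2$. Each level thus contributes at most $CV$ to the total variation. Summing over the $l_n$ levels completes the proof. ∎

*Proof of Theorem 2(i).* By sufficiency, $\mathcal R_n$ consists of $n$ i.i.d. pairs $(r,j)$ with density $1+h$ relative to $\mu(r,j)=\pi_0(r)K_0(r,j)$. Here
$$h(r,j)=\frac{K_g(r,j)}{K_0(r,j)}=\Pi_{r+j,\;r/(r+j)}(\theta),\qquad\theta=g/f_0 .$$
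We have $\int h\,d\mu=0$, $\|h\|_\infty\le L\gamma$ and $\int h^2d\mu=\|\mathsf Ag\|^2$. After subtracting $\mathsf Af_0$, the Gaussian observation (2) is $\sqrt\mu\,h+n^{-1/2}\zeta$. Since $[\theta]_\beta\le C$ and $\|\theta\|_\infty\le L\gamma$, interpolation gives
$$[\theta]_{1/2}\le C\gamma^{1-1/(2\beta)}\le C\Lambda d^{1/2-\beta}. \tag{14}$$

We now order the pairs $(r,j)$, borrowing the space-filling curve device of [20]. Block $i$ consists of the pairs with $4^i\le M<4^{i+1}$, where $M=r+j$. Give such a pair the coordinates
$$(2^iy,\ \log_4M-i)\in[0,2^i]\times[0,1],\qquad y=r/M .$$
By (12), $\Pi_{M,y}(\theta)$ is Lipschitz in these coordinates, with constant $C[\theta]_{1/2}2^{-i/2}$.

Fill the rectangle with a curve $\Gamma$ defined on $[0,2^i]$. On each interval $[k,k+1]$, take a Hilbert curve that fills $[k,k+1]\times[0,1]$ and runs from $(k,0)$ to $(k+1,0)$. Assign to each pair a time at which $\Gamma$ visits it. If two pairs have times $t,t'$ and values $h,h'$, then
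$$|h-h'|^2\le C[\theta]_{1/2}^2\,2^{-i}\,|t-t'| . \tag{15}$$
For $|t-t'|\le1$, this follows from the Lipschitz bound and the $\frac12$-Hölder continuity of $\Gamma$. For $|t-t'|>1$, we have $|y-y'|\le C2^{-i}|t-t'|$, and (11) gives $|h-h'|^2\le C[\theta]_{1/2}^2(|y-y'|+2^{-i})$.

List the blocks in increasing order, and order the pairs in each block by their times. Allot to the pairs consecutive subintervals of $[0,1)$ of lengths $\mu(r,j)$. This arrangement does not depend on $f$. It turns $h$ into a step function and identifies $\mathcal R_n$ and $\mathcal G_n(f_0)$ with the two experiments of Lemma 13.

By stationarity, $\mu(r+j\ge t)\le2\bar\pi_0(t/2)$. By Lemma 8, the blocks beyond the first $C\log n$ have total mass less than $2^{-l_n}$, so they lie in the last dyadic interval at every level $l\le l_n$.

Fix such a level. At most $C\log n$ dyadic intervals meet more than one block, and each has oscillation at most $2L\gamma$. The dyadic intervals contained in block $i$ correspond to time intervals in $[0,2^i]$ with disjoint interiors. By (15), their squared oscillations sum to at most $C[\theta]_{1/2}^2$. Hence, by (14) and (9),
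$$\sum_Q\operatorname{osc}_Q(h)^2\le C\Lambda^2d^{1-2\beta}\log n,\qquad n\|h\|_\infty^2\|h\|_2^2\le C\Lambda^4d^{1-2\beta}.$$
Lemma 13 gives $\Delta(\mathcal R_n,\mathcal G_n(f_0))\le C\Lambda^2d^{1/2-\beta}\log n$. Since $d\ge n^c$, combining this with (10) proves the theorem. ∎

### 5.5. Proof of Theorem 2(ii)

As in [5], we use a decision problem about the signs of small bumps. In this subsection, constants may depend on $f_0$, but not on the parameters $t$ and $\epsilon$ introduced below.

Let $\psi$ be the $p$-th derivative of a non-zero function in $C_c^\infty(0,1)$. For an integer $D$, put
$$\psi_i(u)=\psi\Big(D\,\frac{u-a}{b-a}-i\Big),\qquad0\le i<D .$$
Every $v$ in the span of the $\psi_i$ satisfies $\int v=0$, $\|v\|_{H^1}\le CD\|v\|_2$ and $\|v\|_{H^{-p}}\le CD^{-p}\|v\|_2$. Interpolation, Theorem 1 and (8) give
$$\|v\|_{H^{-\kappa-1/2}}\le CD^{-\kappa-1/2}\|v\|_2,\qquad\|\mathsf Av\|\asymp D^{-\kappa}\|v\|_2,\qquad\chi_r^2(v)\le C(r/D^2)^p\|v\|_2^2 . \tag{16}$$

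Fix small $t,\epsilon>0$ and take $D=\lceil(n/t)^{1/(2\kappa+1)}\rceil$. Let $\sigma$ be uniform on $\{\pm1\}^D$, and set
$$f_\sigma=f_0+\tau D^{-1/2}\sum_i\sigma_i\psi_i .$$
Since $\beta\le1/2$ and $f_0$ is interior, these densities belong to $\Sigma_{\rm tr}$ for a small fixed $\tau$. By (16), they belong to $U_n(f_0)$ for large $n$. The task is to output $\hat\sigma\in\{\pm1\}^D$ with $\sum_i\hat\sigma_i\sigma_i>0$.

*The Gaussian experiment.* By (16), all singular values of the linear map $\sigma\mapsto\sqrt n\,\mathsf A(f_\sigma-f_0)$ are at least $c\sqrt{t/D}$. As in Corollary 3, we can produce independent variables with laws $N(c\sqrt{t/D}\,\sigma_i,1)$. Take their signs as $\hat\sigma$. By the central limit theorem, the success probability is at least $\frac12+c\sqrt t-o(1)$.

*The walk.* By Section 5.3, it suffices to bound the success probability in $\mathcal B(w^+)$. For $s\le D^2$ we have $w^+(s)\le Cns^{-\kappa}$.

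By (16), the slots of depth less than $\epsilon D^2$ have total Kullback–Leibler divergence from their law under $f_0$ at most
$$C\sum_{r\le\epsilon D^2,\ r\text{ dyadic}}nr^{-\kappa}(r/D^2)^pD^{-1}\le Ct\epsilon^{p-\kappa}.$$
Discarding them changes the optimal success probability by at most $C\sqrt t\,\epsilon^{(p-\kappa)/2}$.

There are at most $C\epsilon^{-\kappa}tD$ other slots. Reveal their environments, which can only help. Given these direct observations, the $\sigma_i$ are independent. If $n_i$ observations fall in the $i$-th bin, the posterior mean of $\sigma_i$ is at most $Cn_iD^{-1/2}$ in absolute value.

For any decision, $\sum_i\hat\sigma_i\sigma_i$ thus has posterior mean at most $C\epsilon^{-\kappa}t\sqrt D$, and posterior variance at least $D/2$ for large $n$. By the Berry–Esseen theorem, the success probability for the walk is at most
$$\tfrac12+C\epsilon^{-\kappa}t+C\sqrt t\,\epsilon^{(p-\kappa)/2}+o(1).$$
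Choose $\epsilon$ small, and then $t$ small. This bound is then below $\frac12+c\sqrt t$ by a fixed amount, which proves the claim. ∎

### 5.6. Proofs of Proposition 4 and Theorem 5

*Proof of Proposition 4.* Whether a record is used at scale $\lambda$ is decided before that record is inspected. The successive terms of $\bar F_{\lambda,G}$ are therefore the initial terms of an i.i.d. sequence.

For $G\in\mathcal T_\lambda$, these terms are bounded by $C\sum_z|G_z|\le C\sqrt\lambda$. By (3), they have second moment at most $C$. Their mean differs from $\int Gf$ by at most $C\,\mathbb P(M>2\lambda^2)^{1/2}\le1/n$. Apply Bernstein's inequality with a union bound over $\lambda$, $G$ and the possible values of $N_\lambda$. It shows that $f$ satisfies (4) with probability at least $1-C/n$. On this event, $\hat f$ satisfies (4) as well.

Let $\kappa=\kappa(f)$, $d=d_n(f)$ and $g=f-\hat f$. By Lemmas 8 and 9, with probability at least $1-C/n$,
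$$N_\lambda\ge cn_0\lambda^{-2\kappa}\ge\lambda\qquad\text{for all }\lambda\le2d .$$
Applying (4) to the sines and cosines gives
$$|g_z|\le(\log n)^C\langle z\rangle^\kappa n^{-1/2},\qquad|z|\le d. \tag{17}$$
Now take $\lambda\in[d,2d]$. At each grid point $y$, (4) gives
$$\Big|\int J_\lambda(u-y)g(u)\,du\Big|\le(\log n)^Cd^{\kappa+1/2}n^{-1/2}=(\log n)^Cd^{-\beta}.$$
This integral equals $g(y)\int_IJ_\lambda(u-y)\,du+O(d^{-\beta})$, and $\int_IJ_\lambda(u-y)\,du\ge1/4$. Hölder continuity extends the bound from the grid to $I$, so $\|g\|_\infty\le(\log n)^Cd^{-\beta}$.

By (5), $\hat\kappa=\kappa(\hat f)$ satisfies $|\hat\kappa-\kappa|\le n^{-c}$. We may therefore replace $\kappa$ and $d$ by $\hat\kappa$ and $d_n(\hat f)$ in these bounds, at the cost of a constant factor. Using (17) for $|z|\le d$ and the sup-norm bound for the other frequencies,
$$\|g\|_{H^{-\hat\kappa-1/2}}^2\le(\log n)^C\Big(n^{-1}\sum_{|z|\le d}\langle z\rangle^{-1}+d^{-2\kappa-1-2\beta}\Big)\le\frac{\Lambda^2}n .$$
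Hence $f\in U_n(\hat f)$. ∎

*Proof of Theorem 5.* We may assume $\beta\le1$. Given the first stage, the records with $k>n_0$ form a sequential design. Apply the kernels of Sections 5.3 and 5.4, in either direction, with $f_0=\hat f$ and sample size $n-n_0$. The first stage takes countably many values, so there is no measurability issue.

On the event $f\in U_n(\hat f)$, the conditional error is at most $Cn^{-c}$ plus the conditional probability that the event of Lemma 9 fails for $\mathcal K=\{k>n_0\}$. Take expectations and use Lemma 9 and Proposition 4. ∎

### 5.7. Proof of Theorem 6

We start with a resampling bound, valid for $\beta\le1$. Given a record of depth $s$, draw $u'$ from the posterior associated with the uniform prior on $I$. Under that prior, $u'$ and the true environment $u$ are exchangeable. When $u$ has density $f$, the density of $u'$ is therefore
$$f^{(s)}(v)=\mathbb E_{\rm unif}[f(u)\mid u'=v].$$
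By Jensen's inequality and (11),
$$\|f^{(s)}-f\|_2^2\le C\,\mathbb E_{\rm unif}(f(u)-f(u'))^2\le Cs^{-\beta}.$$
Since $f\ge1/L$, a set of $m$ independent records of depth $s$ yields $\mathcal D_m$ with total variation error at most
$$C\sqrt{ms^{-\beta}}. \tag{18}$$

*Sufficiency for $\beta\le1$.* Let $m=o(n^{\beta/(\beta+\kappa)})$. Increasing $m$ if necessary, assume $m\ge\log^3n$. Take $s=\lfloor(cn/m)^{1/\kappa}\rfloor$, with $c$ so small that $n\bar\pi_f(s)\ge4m$ on $\mathcal F_\kappa$. Lemmas 9 and 11(b) provide $m$ independent records of depth $s$, with vanishing error. Since $ms^{-\beta}\to0$, the bound (18) concludes.

*Sufficiency for $\beta>1$.* Again assume $m\to\infty$. By Theorem 5 with $\mathcal F=\mathcal F_\kappa$, we may work in $\mathcal G_n^*$. By Theorem 1, $\|\mathsf A_{\hat f}g\|\ge c\|g\|_{H^{-\kappa}}$ for all $g$.

Divide $I$ into $D$ equal intervals. On each of them, let $\mathsf Pg$ be the weighted least-squares fit to $g$ by a polynomial of degree less than $\beta$. The weight is a rescaled copy of a fixed smooth function compactly supported inside the interval. As $\mathsf P$ reproduces these polynomials, $\|\mathsf Pf-f\|_2\le CD^{-\beta}$. The coefficients of $\mathsf Pg$ are integrals of $g$ against smooth bumps of width of order $1/D$. By duality, $\|\mathsf Pg\|_2\le CD^\kappa\|g\|_{H^{-\kappa}}$.

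Hence $\mathsf P=\mathsf B\mathsf A_{\hat f}$ with $\|\mathsf B\|\le CD^\kappa$. Take $D=\lfloor c(n/m)^{1/(2\kappa)}\rfloor$ with $c$ small. Applying $\mathsf B$ and adding noise produces $\mathsf Pf+(2Lm)^{-1/2}\zeta$. Since $mD^{-2\beta}\to0$, we may replace $\mathsf Pf$ by $f$.

Split this observation into two independent copies with noise level $(Lm)^{-1/2}$. From the first, a histogram with about $m^{1/3}$ bins, truncated to $[1/L,L]$, gives $\tilde f$ with $\mathbb E\|\tilde f-f\|_4^4\le Cm^{-4/3}$. Add noise to the second copy to obtain $f+(\tilde f/m)^{1/2}\zeta$. Dividing by $\tilde f^{1/2}$ and adding $\tilde f^{1/2}$ gives
$$2\sqrt f+\frac{\big(\sqrt f-\sqrt{\tilde f}\,\big)^2}{\sqrt{\tilde f}}+m^{-1/2}\zeta .$$
Dropping the middle term costs at most $C(m\,\mathbb E\|\tilde f-f\|_4^4)^{1/2}\to0$ in total variation. Nussbaum's theorem [19] states that $2\sqrt f+m^{-1/2}\zeta$ is asymptotically equivalent to $\mathcal D_m$ on any Hölder ball of order greater than $1/2$ whose densities are uniformly bounded below on an interval. This concludes.

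*Necessity.* It suffices to treat $m=\lceil c_1n^{\beta/(\beta+\kappa)}\rceil$ along a subsequence, for some $c_1>0$. For a large constant $T$, take $D=\lceil Tn^{1/(2\beta+2\kappa)}\rceil$ and
$$f_1=f_0+g,\qquad g=\pm\tau D^{-\beta}\sum_i\psi_i ,$$
with the bumps of Section 5.5 and $\tau$ small. Choose the sign so that $\int g\rho^\kappa\ge0$. Then $f_1\in\mathcal F_\kappa$ for large $n$.

In $\mathcal D_m$, we have $m\int g^2/f_0\asymp c_1T^{-2\beta}$ and $\|g\|_\infty\to0$. Apply the central limit theorem to the sum of $g/f_0$ over the sample. It shows that the total variation distance between the laws under $f_0$ and $f_1$ is asymptotically at least $c\sqrt{c_1}\,T^{-\beta}$.

In $\mathcal W_n$, under $f_0$, each $R_k$ with $k\le n$ is stochastically smaller than $\pi_0$. The expected number of non-empty records with $k>n$ is at most $\sum_{i\ge1,j\ge0}q^{i+j}\le C$. By the chain rule and (16), the Kullback–Leibler divergence between the two laws of the trajectory is at most
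$$C\big(n\|\mathsf Ag\|^2+\|g\|_2^2\big)\le CT^{-2\beta-2\kappa}+o(1).$$
Their total variation distance is thus at most $CT^{-\beta-\kappa}+o(1)$. For large $T$, this is smaller than the distance in $\mathcal D_m$ by a fixed amount. Kernels contract total variation, so the deficiency does not tend to zero. ∎

### 5.8. Proof of Theorem 7

We may assume $\beta\le1$. On $\Sigma_{\rm rec}$, the walk $S_k=\sum_{i=1}^k\log\rho_i$ has centred bounded steps with variance at least $c$. For $x\ge0$, stop it when it leaves $[-\sqrt k,x]$. By optional stopping, it exits below with probability at most $C(1+x)/\sqrt k$, and the mean exit time is at most $C(1+x)\sqrt k$. Hence
$$\mathbb P\big(\max_{i\le k}S_i\le x\big)\le C(1+x)/\sqrt k , \tag{19}$$
and the same bound holds for $-S$.

Let $s$ be a fixed power of $n$. The geometric law described in Section 2, the bound $W_{k-1}\ge\exp\max_{i<k}S_i$ and (19) give
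$$\mathbf P_f(1\le R_k<s)\le\mathbb E\min(1,s/W_{k-1})\le\frac{C\log n}{\sqrt k}+\frac1n . \tag{20}$$

*(i)* The first $n$ records can be simulated exactly from $\mathcal D_n$. For the converse, take $s=\lceil n^{2/\beta}\rceil$ and $t=\lceil\sqrt n\log^2n\rceil$. By (20) and Markov's inequality, at least $n-t$ of these records have depth at least $s$, with probability tending to one. Lemma 11(b) and (18) then yield $n-t$ independent draws from $f$, with vanishing error.

It remains to supply $t$ more draws, a question studied in [2, 17]. Keep $\lfloor n/2\rfloor$ of the draws as output. From them, form a histogram $\tilde f$ on $I$ with $\mathbb E\|\tilde f-f\|_2^2\le Cn^{-2\beta/(2\beta+1)}$.

Generate each of the other $n'=\lceil n/2\rceil$ outputs from $\tilde f$ with probability $x=2t/n'$, and otherwise use the next unused draw. The supply runs out with probability $\mathbb P(\mathrm{Bin}(n',x)<t)\to0$. With an unlimited supply, these outputs would be conditionally i.i.d. with density $f+x(\tilde f-f)$. Their expected Kullback–Leibler divergence from $n'$ true draws is at most
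$$n'x^2L\,\mathbb E\|\tilde f-f\|_2^2\le C\,n^{-2\beta/(2\beta+1)}\log^4n\to0 .$$

*(ii)* Put $n_1=\lceil n\log^4n\rceil$. Let $V$ be the potential, defined by $V(0)=0$ and $V(x)-V(x-1)=\log\rho_x$. By the gambler's ruin formula, the quenched probability of reaching $-n_1$ before $n$ is at most
$$n\exp\Big(\max_{0\le x<n}V(x)-\max_{-n_1\le x<0}V(x)\Big).$$
With probability tending to one, the first maximum is at most $\sqrt n\log n$, by Kolmogorov's inequality, and the second exceeds $2\sqrt n\log n$, by (19). So at most $n+n_1$ records are non-empty, with probability tending to one. By (20), with probability tending to one, at most $\sqrt n\log^4n$ of them have depth less than $n^3$.

In particular, $N_\lambda\ge n_0/2$ for all $\lambda\le n$. The sup-norm argument in the proof of Proposition 4 then applies with $\kappa=0$ and $\mathcal F=\Sigma_{\rm rec}$. With probability tending to one, it gives
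$$\|\hat f-f\|_\infty\le\gamma:=(\log n)^Cn^{-\beta/(2\beta+1)} .$$

Given the trajectory, the environments of the visited sites are independent, each with its posterior law under the prior $f$. Draw them instead from the posteriors under the prior $\hat f$. At a site of depth $r$, the chi-square divergence between the two posteriors is at most a constant times the posterior variance of $f/\hat f$. By (11), this is at most $C\min(\gamma^2,r^{-\beta})$.

On the events above, the squared conditional total variation error is therefore at most
$$C\big(\gamma^2\sqrt n\log^4n+(n+n_1)\,n^{-3\beta}\big).$$
This tends to zero for $\beta>1/2$, uniformly on $\Sigma_{\rm rec}$. The reverse deficiency is zero. ∎
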